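# OSCILLATION BOUNDS FOR HYBRID PROJECTION ALGORITHMS WITH AND WITHOUT INERTIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we count the jumps of size greater than $\varepsilon$ made by the hybrid (CQ) projection algorithm for a nonexpansive mapping in a Hilbert space. There are at most $244(d/\varepsilon)^3$ of them, where $d$ is the initial distance to the fixed point set. The exponent $3$ is optimal in every dimension at least three. In these dimensions, inertia destroys the estimate: for bounded inertial parameters $\delta_n\ge0$ and a start at rest, a uniform bound of any order exists if and only if $\delta_n=0$ for all $n\ge1$. The hybrid algorithm without extrapolating step has no uniform bound either, provided that $\delta_n\ge0$ and its weights $\psi_n<1$ satisfy $\inf\psi_n>0$ and $\sup\psi_n\delta_n<1$. For this algorithm, and for the inertial one when $\delta_n>0$ infinitely often, a generic nonexpansive mapping with bounded range produces a strongly convergent sequence with infinite $q$-variation for every $q$.

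*2020 Mathematics Subject Classification.* 47H09, 47J25, 47J20, 54E52.

*Key words and phrases.* Hybrid projection, shrinking projection, inertial algorithm, jump inequality, nonexpansive mapping, Baire category.

## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be closed and convex, and let $T:C\to C$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. For a starting point $x_0\in C$, put $p=P_{\mathrm{Fix}(T)}x_0$ and $d=\|x_0-p\|$. Mann's iteration need not converge in norm [8]. Two projection methods do converge strongly to $p$: the hybrid method of Nakajo and Takahashi [15], which goes back to Haugazeau [10] (see also [2]), and the shrinking method of Takahashi, Takeuchi and Kubota [18]. The hybrid method was extended to strict pseudo-contractions in [14] and given an inertial term in [7]. In 2020, Tan, Xu and Li [19] proved strong convergence of both methods for arbitrary bounded inertial parameters. Building on [6, 13], they also treated versions without extrapolating step. Their four algorithms have the same convergence guarantee, but in their experiments the errors of the hybrid algorithms oscillate more than those of the shrinking algorithms [19, Remark 5.3].

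There is a standard way to measure oscillation. Let $N_\varepsilon$ be the supremum of all $N$ for which there are indices $k_1<l_1\le k_2<l_2\le\dots\le k_N<l_N$ with
$$\|x_{l_i}-x_{k_i}\|>\varepsilon,\qquad i=1,\dots,N.$$
Such pairs are called *$\varepsilon$-jumps*. The *$q$-variation* is the supremum of $\sum_i\|x_{l_i}-x_{k_i}\|^q$ over all systems of indices ordered in this way.

A sequence converges exactly when every $N_\varepsilon$ is finite. A bound on $N_\varepsilon$ that is uniform in $T$ therefore strengthens a convergence theorem, and it may hold even when no uniform rate of convergence exists. For ergodic averages of linear contractions, a bound of order $\varepsilon^{-2}$ follows from the work of Jones, Ostrovskii and Rosenblatt [11]. See [1, 12] for the relation of such bounds to the weaker notion of metastability. Among best approximation methods, Pang [16] gave examples of slow convergence of Haugazeau's algorithm, and Pinto [17] obtained rates of metastability for Dykstra's algorithm.

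For shrinking algorithms, the usual convergence proof already gives $N_\varepsilon\le(d/\varepsilon)^2$. For hybrid algorithms, it bounds only the sum of the squares of consecutive steps, and many short steps can form a long jump. We know of no earlier bound on $N_\varepsilon$ for the hybrid method.

In this paper, we examine how far the theorems of [19] can be strengthened in this direction. The classical hybrid method satisfies a jump inequality with exponent $3$, which is optimal when $\dim H\ge3$. In these dimensions, among bounded nonnegative inertial parameters, a single positive $\delta_n$ with $n\ge1$ rules out every uniform bound. Even the error $\|x_n-p\|$ can then rise through a fixed interval arbitrarily often. The same failure occurs without extrapolating step, under condition (A2) of Section 4, even if there is no inertia.

Section 2 collects the tools. Section 3 proves the cubic bound and its optimality. Section 4 treats the two hybrid algorithms of [19]. Section 5 gives an example from variational inequalities and lists the cases left open.

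## 2. Preliminaries

We translate so that $x_0=0$. We write $\mathbb B(v,\rho)$ for an open ball, and put $t^\pm=\max\{\pm t,0\}$ and $Q(x)=\{v:\langle v-x,x\rangle\ge0\}$. Let
$$w_n=x_n+\delta_n(x_n-x_{n-1}),\qquad D_n=\{v:\|v-Ty_n\|\le\|v-y_n\|\},\qquad Q_n=Q(x_n).$$
We call $y_n$ the *query*, $Ty_n$ the *answer* and $D_n$ the *cut*. The two hybrid algorithms are
$$y_n=w_n,\qquad x_{n+1}=P_{C\cap D_n\cap Q_n}0, \tag{H1}$$
$$y_{n+1}=\psi_nw_n+(1-\psi_n)Ty_n,\qquad x_{n+1}=P_{C\cap D_n\cap Q_n}0. \tag{H2}$$
The classical method is (H1) with $\delta_n\equiv0$. The shrinking versions project onto $C\cap D_0\cap\dots\cap D_n$ instead.

By the identity $\|\psi a+(1-\psi)b\|^2=\psi\|a\|^2+(1-\psi)\|b\|^2-\psi(1-\psi)\|a-b\|^2$, (H2) is Algorithm (4.2) of [19]. By the same identity, Algorithm (3.2) of [19] for a $\tau$-strict pseudo-contraction $T'$ is (H1) for the nonexpansive mapping $T=\tau I+(1-\tau)T'$.

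Queries are assumed to lie in $C$. This is automatic if $C=H$, and for (H1) if $x_{-1}\in C$ and $\delta_n\in[-1,0]$. Throughout,
$$\bar\delta:=\sup|\delta_n|<\infty,\qquad 0<\underline\psi\le\psi_n<1.$$
An algorithm *starts at rest* if $x_{-1}=y_0=x_0$. Put $r_n=\|x_n\|$ and $s_n=\|x_{n+1}-x_n\|$. The characterization of the projection gives, by induction,
$$\mathrm{Fix}(T)\subset C\cap\bigcap_{k<n}D_k\subset Q_n,\qquad s_n^2\le r_{n+1}^2-r_n^2,\qquad r_n\le d. \tag{2.1}$$

**Lemma 2.1** (cf. [19]). *For (H1) and (H2), $x_n\to p$ and $y_n\to p$. This and (2.1) remain true if cuts are replaced by smaller closed convex sets containing $\mathrm{Fix}(T)$.*

*Proof.* The induction for (2.1) is unchanged, so $s_n\to0$. For (H2), the inclusion $x_{n+1}\in D_n$ gives
$$\|y_{n+1}-x_{n+1}\|\le(1-\underline\psi)\|y_n-x_n\|+s_n+\bar\delta s_{n-1}. \tag{2.2}$$
Thus, for both algorithms, $y_n-x_n\to0$ and $\|y_n-Ty_n\|\le2\|y_n-x_{n+1}\|\to0$. By demiclosedness [3], all weak cluster points are fixed points. Since $r_n\le\|p\|$, it follows that $x_n\to p$. □

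**Lemma 2.2** ([4, 9]). *For $t>0$, let $\xi_t\in C$ be the unique solution of $T\xi_t=(1+t)\xi_t$, and let $\xi_0=p$. Then $t\mapsto\xi_t$ is continuous on $[0,\infty)$, and*
$$\|\xi_s-\xi_t\|^2\le\|\xi_s\|^2-\|\xi_t\|^2,\qquad 0\le s\le t.$$

Indeed, monotonicity of $I-T$ gives $(t-s)\langle\xi_t,\xi_s-\xi_t\rangle\ge s\|\xi_s-\xi_t\|^2$. This yields the inequality and continuity on $(0,\infty)$. Continuity at $0$ is Browder's theorem.

**Lemma 2.3** (cf. [2, 10]). *Let $x\ne0$, let $\ell$ be an affine function with gradient $g\neq0$, and put $D=\{\ell\le0\}$ and $x^+=P_{D\cap Q(x)}0$.*

(i) *Suppose that $g^\perp:=g-\langle g,x\rangle x/\|x\|^2\ne0$. Put $\lambda=\ell(x)^+/\|g^\perp\|^2$ and $\alpha=1+\lambda\langle g,x\rangle/\|x\|^2$. If $\alpha\ge0$, then $x^+=x-\lambda g^\perp=\alpha x-\lambda g$.*

(ii) *Wherever $D\cap Q(x)$ has interior points, $x^+$ depends continuously on $x$ and on the unit normal and offset of $D$.*

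*Proof.* The point in (i) satisfies the Karush–Kuhn–Tucker conditions. For (ii), take a convergent sequence of data. Each interior point of $D\cap Q(x)$ is eventually feasible, so the norms of the projections have upper limit at most $\|x^+\|$. Their weak cluster points lie in $D\cap Q(x)$. Hence they converge strongly to $x^+$. □

As in [8], we construct mappings by prescribing some values and applying the Kirszbraun–Valentine theorem [20]: *a nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

Call two pairs $(y,z)$ and $(y',z')$ *compatible* if $\|z-z'\|\le\|y-y'\|$. A *record* of length $m$ is a list $(y_k,z_k)_{k<m}$ obtained by running the algorithm with $C=H$ and with $z_k$ in place of $Ty_k$, subject to three conditions:

- the pairs are mutually compatible;
- $z_k\neq y_k$ for each $k$;
- each $D_k\cap Q_k$ has interior points.

Let $\mathcal M$ be the complete metric space of nonexpansive mappings $H\to H$ with bounded range, under the uniform distance. Each of them maps a closed ball into itself and so has a fixed point [3]. As in [5], a property is *generic* if it holds on a dense $G_\delta$ set. For a record started at rest, $x_1=z_0/2\ne0$. Lemma 2.3(ii) then gives the following fact.

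**(S)** *If the first $m$ steps for $T\in\mathcal M$, started at rest, form a record, then $x_0,\dots,x_m$ depend continuously on the mapping at $T$.*

The next lemma brings the algorithm to a simple position by a small change of the mapping.

**Lemma 2.4.** *Consider (H1) or (H2), started at rest, with $C=H$. Let $\mathcal O\subset\mathcal M$ be open and nonempty. There are $p_0\ne0$ and $\rho>0$ with the following property, where $e=p_0/\|p_0\|$ and $h(v)=\langle v-p_0,e\rangle$. For every $\gamma\in(0,\rho)$ and all sufficiently large $m$, there are $b\in(0,\gamma)$ and a record of length $m$ such that:*

(i) *Each $k<m$ is either* remote, *meaning that $\|p_0-z_k\|+2\rho<\|p_0-y_k\|$, or* vertical, *meaning that*
$$z_k=y_k+\big(|h(y_k)|-h(y_k)+b\big)e,\quad\text{so that}\quad D_k=\{h\ge h(y_k)^++b/2\}. \tag{2.3}$$
*The indices $m-2$ and $m-1$ are vertical.*

(ii) *For $n=m-1,m$ we have $x_n=p_0+c_ne$, where $c_n$ is the maximum of $h(y_k)^++b/2$ over the vertical $k<n$. Moreover, $c_m<\gamma$ and $\|y_m-p_0\|<\gamma$.*

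(iii) *If pairs from $\mathbb B(p_0,\rho)^2$ are added to the record, and all pairs remain compatible, then they all lie on the graph of some $T\in\mathcal O$.*

Note that a remote pair is compatible with every pair in $\mathbb B(p_0,\rho)^2$, and its cut contains $\mathbb B(p_0,\rho)$.

*Proof.* **Step 1.** We modify a contraction near its fixed point. By scaling a member of $\mathcal O$ and adding a small constant, we find a $\kappa$-contraction $T_0\in\mathcal O$, $\kappa<1$, with fixed point $p_0\ne0$. Choose $\eta>0$ so that $\mathcal O$ contains the closed ball of radius $3\eta/(1-\kappa)$ about $T_0$. Let $0<a<\min\{\eta/5,\|p_0\|\}$, and let $P$ be the projection onto $\overline{\mathbb B}(0,a)$. Put
$$Ru=\tfrac14u+\tfrac34(2Pu-u),\qquad Mu=u+\big(\langle u,e\rangle^--\langle u,e\rangle\big)e,$$
$$T_1(p_0+u)=\begin{cases}p_0+MRu,&\|u\|\le3a,\\ T_0\big(p_0+u-3au/\|u\|\big),&\|u\|\ge3a.\end{cases}$$
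Both formulas are nonexpansive and equal $p_0$ when $\|u\|=3a$. Hence $T_1$ is nonexpansive. Also $\|T_1-T_0\|_\infty\le4a$.

Let $Y=\{v:\|v-p_0\|\le a,\ h(v)\le0\}$. Then
$$\|T_1v-T_1v'\|<\|v-v'\|,\qquad v\in Y,\ v'\notin Y. \tag{2.4}$$
If $\|v'-p_0\|\le a$, this follows from the formula for $M$. Otherwise, strict convexity of the norm gives $\|Ru-Ru'\|<\|u-u'\|$ for $\|u\|\le a<\|u'\|$, and we split the segment at the sphere of radius $3a$ if necessary. It follows that $\mathrm{Fix}(T_1)=Y\cap\{h=0\}$, whose point nearest to $0$ is $p_0$.

**Step 2.** We run the algorithm for $T_1$, using the cut $\{h\ge0\}$ whenever the query is a fixed point. Every query in $Y$ then has this cut. By Lemma 2.1, $x_n\to p_0$ and $y_n\to p_0$.

If some $y_k\in Y$, then $x_n=p_0$ for all $n>k$. If no query lies in $Y$, then for large $n$ we have $h(y_n)>0$ and $x_n\in D_n=\{h\le h(y_n)/2\}$, so $x_n$ is eventually constant. In either case $x_n=w_n=p_0$ for large $n$. For such $n$, we have $y_n=p_0$ in (H1) and $h(y_{n+1})=(1-\psi_n)h(y_n)^-$ in (H2). Hence $h(y_n)=0$ eventually, and only finitely many queries lie outside $Y$. By (2.4), their indices are remote for some $\rho\in(0,\eta/2)$. Take $m$ so large that $y_{m-2},y_{m-1}\in Y$ and $\|y_m-p_0\|<\gamma$.

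**Step 3.** We repeat the first $m$ steps with a small $b>0$. At the indices whose query in Step 2 lay in $Y$, we answer by (2.3). At the others, we answer by $T_1$.

In Step 2, $x_1\ne0$, and the first $m$ cuts contain $p_0+te$ in their interiors for small $t>0$. By Lemma 2.3(ii), the new run tends to the old one as $b\to0$. Pairs of the same type are compatible, since each type comes from one nonexpansive mapping. Pairs of different types are compatible for small $b$ by (2.4). We thus obtain a record satisfying (i), the inequalities in (ii), and $\|z_k-T_0y_k\|\le\eta$.

For $n=m-1,m$, the point $p_0+c_ne$ lies in every $D_k$ with $k<n$, and hence in $D_{n-1}\cap Q_{n-1}$. The highest vertical cut forces $r_n\ge\|p_0\|+c_n$. This proves (ii).

For (iii), every prescribed pair $(y,z)$ satisfies $\|z-T_0y\|\le\eta$. It is therefore compatible with $(v,T_0v)$ whenever $\|v-y\|\ge\eta/(1-\kappa)$. Add the pairs $(v,T_0v)$ for all $v$ at least this far from every prescribed $y$, and extend to $H$. The extension is within $3\eta/(1-\kappa)$ of $T_0$. □

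## 3. The hybrid projection algorithm without positive inertia

In this section, we prove a cubic jump inequality and show that its exponent cannot be lowered.

**Theorem 3.1.** *Let $T:C\to C$ be nonexpansive with $\mathrm{Fix}(T)\neq\emptyset$. Let $\{x_n\}$ be generated by (H1), started at rest, with $\delta_n\in[-2,0]$ and $w_n\in C$. Then*
$$N_\varepsilon\le244\,(d/\varepsilon)^3\qquad\text{for all }\varepsilon>0.$$
*In particular, $\{x_n\}$ has finite $q$-variation for every $q>3$.*

*Proof.* Since $p\in Q_n$, all iterates lie in the ball with diameter $[0,p]$. We may therefore assume $\varepsilon<d$. We have $w_n=x_{n-1}+(1+\delta_n)(x_n-x_{n-1})$, where $|1+\delta_n|\le1$ and $\langle x_{n-1},x_n-x_{n-1}\rangle\ge0$. Hence
$$\|w_n\|\le r_n. \tag{3.1}$$
Put $t=\varepsilon^2/(18d^2)$ and $\xi=\xi_t$. Let $m$ be the first index with $r_m>\|\xi\|$, or $m=\infty$ if there is none.

**Step 1.** We show that the path before time $m$ has length at most $13d/t$. For $n<m$, put $A_n=(\|\xi\|^2-r_n^2)^{1/2}$. Monotonicity of $I-T$ and (3.1) give
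$$\|w_n-Tw_n\|\,\|\xi-w_n\|\ge t\langle\xi,\xi-w_n\rangle\ge\tfrac t2\big(\|\xi-w_n\|^2+A_n^2\big)\ge tA_n\|\xi-w_n\|.$$
If $w_n=\xi$, then $A_n=0$. In all cases,
$$tA_n\le\|w_n-Tw_n\|\le2\|w_n-x_{n+1}\|\le2s_n+4s_{n-1}.$$
For $n\geq1$ with $n+1<m$, the Cauchy–Schwarz inequality and (2.1) yield
$$t^2A_{n+1}^2\le t^2A_n^2\le20(A_{n-1}^2-A_{n+1}^2).$$
Thus $A_{n+1}\le(1+t^2/20)^{-1/2}A_{n-1}\le(1-t^2/42)A_{n-1}$, and so $\sum_{n<m}A_n\le84d/t^2$. Since $s_n^2\le2A_n(A_n-A_{n+1})$, we get
$$\sum_{n+1<m}s_n\le\Big(2d\sum_{n<m}A_n\Big)^{1/2}\le\frac{13d}{t}.$$

**Step 2.** We show that the later iterates are close to the curve of Lemma 2.2. For $n\ge m$, choose $t_n\in[0,t]$ such that $u_n:=\xi_{t_n}$ has norm $r_n$. For $k<n$ we have $\|w_k\|\le\|u_n\|$. As $Tu_n=(1+t_n)u_n$, it follows that
$$\|Tu_n-Tw_k\|\le\|u_n-w_k\|\le\|Tu_n-w_k\|.$$
So $Tu_n\in Q_n$ by (2.1), which means that $(1+t_n)\langle u_n,x_n\rangle\ge r_n^2$. Therefore
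$$\|x_n-u_n\|^2=2r_n^2-2\langle u_n,x_n\rangle\le2td^2=\varepsilon^2/9.$$

**Step 3.** We count the jumps. If $m\le k<l$ and $\|x_l-x_k\|>\varepsilon$, then Step 2 and Lemma 2.2 give $r_l^2-r_k^2\ge\|u_l-u_k\|^2>\varepsilon^2/9$. A system of jumps contains at most $9(d/\varepsilon)^2$ such pairs. By Step 1, it contains at most $234(d/\varepsilon)^3$ pairs with $l<m$. At most one pair has $k<m\le l$. Adding these numbers proves the bound. The statement on $q$-variation follows by grouping increments according to the intervals $(2^{-j-1}d,2^{-j}d]$. □

**Theorem 3.2.** *Let $C=H$ and $\dim H\ge3$, and consider (H1) with $\delta_n\equiv0$. For every nonempty open $\mathcal O\subset\mathcal M$ there is $c>0$ such that, for each sufficiently small $\varepsilon$,*
$$N_\varepsilon\ge c\,\varepsilon^{-3}$$
*on a nonempty open subset of $\mathcal O$. Consequently, the exponent in Theorem 3.1 is optimal, and for generic $T\in\mathcal M$ the $q$-variation is infinite for every $q<3$.*

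*Proof.* Take a record from Lemma 2.4. Since $y_{m-1}=x_{m-1}$, we have $c_m=c_{m-1}+b/2$. Thus $x_m\in\operatorname{int}D_k$ for $k<m-1$, and
$$y_{m-1}=(1-\beta)x_m,\qquad z_{m-1}=(1+\beta)x_m$$
for some $\beta>0$. Rescale so that $\|x_m\|=1$. Fix $\mu\in(0,1/10]$ so small that $\mathbb B(x_m,2\mu)\subset\mathbb B(p_0,\rho)$ and every pair in $\mathbb B(x_m,2\mu)^2$ is compatible with the pairs of index $k<m-1$.

**Step 1.** We continue the record with a screw motion. Let $\sigma>0$ be small. Identify a three-dimensional subspace containing $x_m$ with $\mathbb C\times\mathbb R$ so that $x_m=(\sigma/\sqrt5,\sqrt{1-\sigma^2/5})$. Answer all further queries by
$$S(\zeta,t)=(\omega\zeta,\ t+\sigma^2),\qquad|\omega|=1,\quad|1-\omega|=\sigma,\quad\operatorname{Im}\omega>0.$$
Consider an iterate $x=(\zeta,t)$ satisfying
$$t>0,\qquad r:=\|x\|\in[1,1+\mu],\qquad\nu:=|\zeta|^2/\sigma^2\in[1/6,2/9]. \tag{3.2}$$
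Its cut is $\{v:\langle g,v-x\rangle+\|g\|^2/2\le0\}$, where $g=x-Sx$. Uniformly in (3.2),
$$\|g\|^2=\sigma^4(1+\nu),\qquad\langle g,x\rangle=-\sigma^2r+O(\sigma^4),\qquad\|g^\perp\|^2=\sigma^4\nu+O(\sigma^6).$$
So Lemma 2.3(i) applies with $\lambda=\frac{1+\nu}{2\nu}+O(\sigma^2)$ and $\alpha=1-\lambda\sigma^2/r+O(\sigma^4)$. The step multiplies $\zeta$ by $\chi=\alpha-\lambda(1-\omega)$. Since $\operatorname{Re}(1-\omega)=\sigma^2/2$,
$$|\chi|^2=1+\lambda\sigma^2\Big(\lambda-1-\frac2r\Big)+O(\sigma^4),\qquad\arg\chi=\lambda\sigma+O(\sigma^3)\in[2\sigma,4\sigma].$$
Up to $O(\sigma^2)$, the bracket is at least $1/2$ at $\nu=1/6$, and at most $7/4-20/11<0$ at $\nu=2/9$. As $\nu$ changes by $O(\sigma^2)$ in one step, it stays in $[1/6,2/9]$. Also, $r^2$ increases by $\lambda^2\|g^\perp\|^2\le3\sigma^4$. Hence (3.2) persists for $\lfloor\mu\sigma^{-4}/2\rfloor$ steps.

**Step 2.** We check compatibility. The new pairs are mutually compatible because $S$ is an isometry, and they lie in $\mathbb B(x_m,2\mu)^2$ for small $\sigma$. Only the pair of index $m-1$ remains.

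The angle between $x$ and $x_m$ is at most $2\sigma\sqrt{2/9}+O(\sigma^3)$. Thus $\langle x,x_m\rangle\ge r-\frac49r\sigma^2+O(\sigma^4)$. Also $\langle g,x_m\rangle=-\sigma^2+O(\sigma^3)$. Therefore
$$\begin{aligned}\|Sx-z_{m-1}\|^2-\|x-y_{m-1}\|^2&=-4\beta(\langle x,x_m\rangle-1)-2\langle g,x-z_{m-1}\rangle+\|g\|^2\\&\le-(4\beta-2\sigma^2)(r-1)-\beta\sigma^2\Big(2-\frac{16}9r\Big)+O(\sigma^3).\end{aligned}$$
This is negative for small $\sigma$, since $r\le11/10$. We have obtained a record, and it is realized by some $T\in\mathcal O$ by Lemma 2.4(iii).

**Step 3.** We count the jumps. In $\lceil1/(2\sigma)\rceil$ consecutive steps, $\arg\zeta$ increases by an amount in $[1,3]$. The iterate then moves by at least $2\sin(1/2)\,\sigma/\sqrt6>\sigma/3$. Hence $N_{\sigma/3}\ge\mu\sigma^{-3}/2$ for small $\sigma$. By (S), this also holds near $T$.

Since $d$ is bounded on bounded subsets of $\mathcal M$, the exponent $3$ is optimal. For each rational $q\in(0,3)$ and each integer $j$, the $q$-variation exceeds $j$ on a dense open set. Baire's theorem completes the proof. □

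**Remark 3.3.** (i) For the shrinking algorithms, $x_l\in Q(x_k)$ whenever $l\ge k$. This gives the familiar inequality $\|x_l-x_k\|^2\le r_l^2-r_k^2$, and hence $N_\varepsilon\le(d/\varepsilon)^2$ for all parameters and initial values. Theorem 3.2 thus separates the two methods even without inertia.

(ii) By [1, Section 5], Theorem 3.1 also gives a rate of metastability that depends on $T$ and $H$ only through $d$.

## 4. Inertial hybrid projection algorithms with and without extrapolating step

In this section, we show that the jump inequality breaks down when a query can enter the interior of all earlier cuts, which (3.1) prevents. We assume that $C=H$, that $\dim H\ge3$, and that one of the following holds.

**(A1)** The algorithm is (H1), and $\delta_n\ge0$.

**(A2)** The algorithm is (H2), $\delta_n\ge0$, and $\sup\psi_n\delta_n<1$.

The standing assumptions $\bar\delta<\infty$ and $0<\underline\psi\le\psi_n<1$ remain in force. Since $r_{n-1}\le r_n$, for $n\geq1$ we have
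$$w_n\in Q_n,\qquad\text{and}\qquad w_n\in\operatorname{int}Q_n\ \text{ if }\delta_n>0\text{ and }x_n\ne x_{n-1}. \tag{4.1}$$

We say that an algorithm with given parameters has a *uniform jump bound* if, for each $\varepsilon>0$, $N_\varepsilon$ is bounded over all nonexpansive $T:H\to H$ with $d\le1$. For a start at rest, scaling shows that $1$ can be replaced by any positive constant. An *upcrossing* of $[L_1,L_2]$ is a passage from a value below $L_1$ to a later value above $L_2$.

**Proposition 4.1.** *Let a record of length $m\ge0$ satisfy $\|y_m\|>\|x_m\|$. Let $U\subset\bigcap_{k<m}D_k$ be an open convex set with*
$$y_m\in U,\qquad y_m+\delta_{m+1}(y_m-x_m)\in U,\qquad w_m\in\overline U.$$
*Then there are $0<L_1<L_2$ and $d_0$ with the following property. For every $N$, one can add pairs from $U^2$, keeping all pairs compatible, so that every nonexpansive $T:H\to H$ whose graph contains all the pairs satisfies:*

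(i) *$T$ has a unique fixed point $p$, and $\|p\|\le d_0$;*

(ii) *an initial part of the run is a record in which $\|x_n-p\|$ has at least $N$ upcrossings of $[L_1,L_2]$.*

*Proof.* We use one cut to send the iterate to a circle, and then drive it around that circle by very short steps. Write $y=y_m$ and $\pi(v)=\langle v,v-y\rangle$.

**Step 1.** We choose the circle and the answers. Let $E$ be a three-dimensional subspace containing $y$, $x_m$ and $w_m$. Let $\Pi\subset E$ be an affine plane containing these three points. For $0<r<\|y\|$, consider the circle
$$\Gamma=\{x\in E:\|x\|=r,\ \pi(x)=0\},$$
whose axis is $\mathbb Ry$. As $r\uparrow\|y\|$, its radius has order $(\|y\|-r)^{1/2}$, and its plane is at distance $O(\|y\|-r)$ from $y$. Since $\langle x_m-y,y\rangle<0$, the ray from $y$ through $x_m$ meets the open disc bounded by $\Gamma$ when $r$ is close to $\|y\|$. Then $\Pi$ meets the disc in a chord. Let $x_*$ be an endpoint of this chord.

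Define $\bar w_m=w_m$, $\bar w_{m+1}=x_*+\delta_{m+1}(x_*-x_m)$, and $\bar w_n=x_*$ for $n\ge m+2$. Let $\bar y_m=y$. Under (A1), put $\bar y_n=\bar w_n$. Under (A2), put $\bar y_{n+1}=\psi_n\bar w_n+(1-\psi_n)\bar y_n$. All $\bar y_n$ lie in $\Pi$, and $\bar y_n\to x_*$. For $r$ close to $\|y\|$, the set $U$ contains $\Gamma$ and all $\bar y_n$.

Except for $\bar y_{m+1}$ under (A2), each $\bar y_n$ with $n>m$ is a fixed vector plus a fixed positive multiple of $x_*$. By avoiding countably many values, we fix $r$ so that none of these points equals $y$. Next, choose a point $o$ in the open chord, other than the center of the disc, so that the line through $o$ and $y$ contains no $\bar y_n\ne y$.

Put $u=(y-o)/\|y-o\|$ and $Kv=u\times P_Ev$, using the cross product of $E$. For small $\beta,\theta>0$, define
$$G(v)=K(v-y)+\theta(v-y-\beta x_*),\qquad Sv=v-\theta G(v),\qquad S^\flat v=Sv-\sqrt\theta\,(v-y/2). \tag{4.2}$$
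Since $K$ is skew and has norm one, $S$ and $S^\flat$ are strict contractions. As $\theta\to0$, the fixed point $y+\theta\beta(K+\theta I)^{-1}x_*$ of $S$ tends to
$$p_*=y+\beta\langle x_*,u\rangle u.$$
Here $\langle x_*,y-o\rangle=r^2-\langle x_*,o\rangle>0$, and $u$ is not parallel to $y$. Thus $p_*$ lies neither on $\Gamma$ nor on its axis. Choose $L_1<L_2$ strictly between the minimum and the maximum of $\|\cdot-p_*\|$ on $\Gamma$.

We fix $\beta$, and then $\eta_0>0$, so small that the following hold.

- The $2\eta_0$-neighborhood of the compact set $Z=\Gamma\cup\{\bar y_n:n\ge m\}\cup\{p_*\}$ lies in $U$.
- We have $2\eta_0<\operatorname{dist}(p_*,\Gamma)$.
- Under (A1), $\|v-v'\|^2-\pi(v')$ has a positive lower bound for $v$ within $\eta_0$ of $\Gamma\cup\{\bar y_{m+1}\}$ and $v'\in\mathbb B(p_*,\eta_0)$.

The last condition can be met because $\pi(y)=0$ and $y\notin\Gamma\cup\{\bar y_{m+1}\}$. We shall decrease $\eta_0$ further, independently of $N$. Given $N$, we choose in turn a large $\Lambda$, a small $\eta$, an index $n_0$, and a small $\theta$. Constants in $O(\cdot)$ and $\asymp$ do not depend on these four numbers, and $o(1)$ refers to $\theta\to0$.

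A step is *ordinary* if its answer is $Sy_n$, and *braking* if its answer is $S^\flat y_n$. Under (A2), all steps $n\ge m$ are ordinary. Under (A1), we maintain an interval $\mathcal I$, initially $[\eta^2,2\eta^2]$, and brake exactly when $\pi(y_n)$ exceeds its midpoint. If $\pi(y_n)\in\mathcal I$, we then replace $\mathcal I$ by its lower half after a braking step, and by its upper half after an ordinary step. Thus $\mathcal I$ always separates the values of $\pi$ at the two kinds of queries. All new iterates stay in $E$.

Uniformly for bounded $v$ and $v'$,
$$\|S^\flat v-Sv'\|^2-\|v-v'\|^2=-\sqrt\theta\,\big(\pi(v)-\pi(v')+\|v-v'\|^2\big)+O(\theta). \tag{4.3}$$
The same holds with $v'$ in place of $Sv'$. Hence, for small $\theta$,
$$\text{at a braking step with }\pi(x_n)\le\eta^2/2,\quad x_n\in\operatorname{int}D_n\ \text{ and }\ x_{n+1}=x_n. \tag{4.4}$$

**Step 2.** We show that $x_n\to x_*$ and $y_n\to\bar y_n$ as $\theta\to0$, for each fixed $n>m$. An ordinary cut is $\{\ell_n\le0\}$, where
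$$\ell_n(v)=\langle G_n,v-y_n\rangle+\tfrac\theta2\|G_n\|^2,\qquad G_n=G(y_n).$$
Step $m$ is ordinary, and $G_m=-\theta\beta x_*$. Thus $P_{D_m}0=(1+\theta^2\beta/2)x_*$. This point lies in $U\subset Q_m$, so it is $x_{m+1}$.

Suppose that the assertion holds for $n$. A braking step is covered by (4.4). At an ordinary step with $\bar y_n\ne y$, the vector $G_n$ tends to $K(\bar y_n-y)$, a nonzero normal to $\Pi$. The boundary of the limiting cut contains $x_*$ and $o$, so it differs from $\partial Q(x_*)$. Lemma 2.3(ii) gives $x_{n+1}\to x_*$.

The only remaining case is (A2) with $n=m+1$ and $w_m=y$. There $G_n=-\theta\beta x_*+O(\theta^2)$, the cut tends to $Q(x_*)$, and the same lemma applies. In every case, $y_{n+1}\to\bar y_{n+1}$ by the recursion.

**Step 3.** We estimate one step near $\Gamma$. For $x\in\Gamma$, the number $\langle K(x-y),y\times x\rangle$ is the determinant of $u$, $x-y$ and a tangent vector to $\Gamma$ at $x$. It is nonzero because $o$ lies on no tangent line of $\Gamma$. By compactness, it has constant sign and is bounded away from zero.

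Put $\epsilon_n=\ell_n(x_n)^+$ and $v_n=x_{n+1}-x_n$. Call an ordinary step *good* if $\operatorname{dist}(x_n,\Gamma)$, $\|y_n-x_n\|$ and $\epsilon_n$ are at most $\eta_0$. For small $\eta_0$ and $\theta$, the number $\langle G_n,y\times x_n\rangle$ keeps the same sign at all good steps and stays away from zero. Since $y\times x_n\perp x_n$, Lemma 2.3(i) applies. It gives
$$\langle G_n,v_n\rangle=-\epsilon_n,\qquad r_{n+1}^2=r_n^2+s_n^2,\qquad s_n\asymp\lambda_n\asymp\epsilon_n\asymp\vartheta_{n+1}-\vartheta_n, \tag{4.5}$$
where $\vartheta_n$ is the suitably oriented polar angle of $x_n$ about $\mathbb Ry$. Moreover, since $\langle x_n,v_n\rangle=0$ and $\lambda_n\ell_n(x_{n+1})=0$,
$$\pi(x_{n+1})=\langle\alpha_nx_n-\lambda_nG_n,\,x_{n+1}-y\rangle=\alpha_n\pi(x_n)+\lambda_n\ell_n(y).$$
As $K$ is skew, $\ell_n(y)=O(\theta)$. Therefore
$$|\pi(x_{n+1})|\le(1+O(s_n))\,|\pi(x_n)|+O(\theta s_n). \tag{4.6}$$

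**Step 4.** We show that the steps remain short. The claim is that, for $n\ge n_0$ with $\sum_{j=n_0}^{n-1}s_j\le\Lambda$, step $n$ is either braking with $s_n=0$, or good with $s_n=O(\eta)$.

Assume this for the steps $n_0,\dots,n-1$. By Step 2, (4.5) and (4.6),
$$r_n^2=r^2+O(\eta\Lambda)+o(1),\qquad|\pi(x_n)|\le\exp(O(\Lambda))\big(|\pi(x_{n_0})|+O(\theta\Lambda)\big)=o(1).$$
Thus $\operatorname{dist}(x_n,\Gamma)\le\eta_0/2$ for small $\eta$ and $\theta$.

*Case (A1).* Take $n_0=m+2$. We have
$$\pi(y_n)=(1+\delta_n)\pi(x_n)-\delta_n\pi(x_{n-1})+\delta_n(1+\delta_n)s_{n-1}^2=\delta_n(1+\delta_n)s_{n-1}^2+o(1). \tag{4.7}$$
At an ordinary step, $\pi(y_n)\le2\eta^2$. So $\|y_n-x_n\|=\delta_ns_{n-1}\le2\eta$ and $\epsilon_n=O(\eta)$, as required. At a braking step, $\|y_n-x_n\|\le\bar\delta s_{n-1}=O(\eta)$, and (4.4) applies.

*Case (A2).* Let $s_j\le c_1\epsilon_j$ at good steps, and put $A=c_1(1+\bar\delta)/\underline\psi$. We include in the induction the bounds
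$$\epsilon_j\le\eta,\qquad\|y_j-x_j\|\le A\eta, \tag{4.8}$$
which imply the claim for step $j$. Choose $n_0\ge m+2$ with $\|\bar y_j-x_*\|<A\eta$ for all $j\ge n_0$. By Step 2, (4.8) holds for $j=n_0$ and $j=n_0+1$.

Suppose that (4.8) holds at the good steps $j-1$ and $j$. Then (2.2) gives the second bound for $j+1$. Hence $G_{j+1}$ differs from $G_j$ and $G_{j-1}$ by $O(\eta)$. Also,
$$x_{j+1}-y_{j+1}=\psi_j(v_j-\delta_jv_{j-1})+(1-\psi_j)(x_{j+1}-y_j)+O(\theta).$$
Taking the inner product with $G_{j+1}$ and using (4.5), we obtain
$$\begin{aligned}\ell_{j+1}(x_{j+1})&=\psi_j(\delta_j\epsilon_{j-1}-\epsilon_j)+(1-\psi_j)\ell_j(x_{j+1})+O(\eta^2+\theta)\\&\le\psi_j\delta_j\,\eta+O(\eta^2+\theta).\end{aligned}$$
This is at most $\eta$ for small $\eta$ and $\theta$, because $\sup\psi_j\delta_j<1$. The claim follows.

**Step 5.** We check compatibility. Stop the construction when the path length from $n_0$ first exceeds $\Lambda$, if this happens. The added pairs are those produced by the steps $n\ge m$, together with $(v,Sv)$ for $v\in\mathbb B(p_*,\eta_0)$.

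Their first entries $v$ lie within $\eta_0$ of $Z$. So $\|v-y_k\|^2-\|v-z_k\|^2\ge2\eta_0\|y_k-z_k\|$ for $k<m$. Since $S$ and $S^\flat$ tend to the identity uniformly on bounded sets, the added pairs lie in $U^2$ and are compatible with the given record for small $\theta$.

Two pairs on the graph of $S$ are compatible, and so are two pairs on the graph of $S^\flat$. It remains to compare pairs of different kinds, under (A1). By (4.7), a halving of $\mathcal I$ at a time $n\ge n_0$ requires $\bar\delta(1+\bar\delta)s_{n-1}^2\ge\eta^2/2$. Hence there are $O(1+\Lambda/\eta)$ halvings, and the length of $\mathcal I$ has a positive lower bound independent of $\theta$.

Now let $v$ be a braking query. If $v'$ is an ordinary query, the bracket in (4.3) is at least the length of $\mathcal I$. If $v'\in\mathbb B(p_*,\eta_0)$, it has a positive lower bound by the choice of $\eta_0$. In both cases (4.3) is negative for small $\theta$.

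**Step 6.** We count the upcrossings. Let $T$ be any nonexpansive extension. The fixed point $p=p_*+o(1)$ of $S$ is isolated in the convex set $\mathrm{Fix}(T)$. This proves (i).

The construction does stop, since otherwise all $x_n$ with $n\geq n_0$ would stay within $\eta_0/2$ of $\Gamma$, contrary to Lemma 2.1. Up to the stopping time, the run is a record by Steps 2–5. By (4.5), the polar angle grows by at least a constant multiple of $\Lambda$, in increments $O(\eta)$. Choose $\Lambda$ so that it completes $N+2$ turns. In each turn, the iterates pass within $O(\eta_0)$ of the points of $\Gamma$ nearest to and farthest from $p_*$. For small $\eta_0$, this gives (ii). □

**Theorem 4.2.** *Let $C=H$ and $\dim H\ge3$, and let $\{\delta_n\}$ be bounded and nonnegative. Then (H1), started at rest, has a uniform jump bound if and only if $\delta_n=0$ for all $n\ge1$. For a constant parameter $\delta\ge-2$, it has a uniform jump bound if and only if $\delta\le0$.*

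*Proof.* The value of $\delta_0$ plays no role, so sufficiency follows from Theorem 3.1. Conversely, let $m\ge1$ be the first index with $\delta_m>0$. Answer the first $m$ queries by one unit vector $e$. This gives a record with $x_k=(1-2^{-k})e$ and $\bigcap_{k<m}D_k=Q_m$. By (4.1), Proposition 4.1 applies with $U=\operatorname{int}Q_m$. Each upcrossing is an $(L_2-L_1)$-jump, so there is no uniform bound. □

**Theorem 4.3.** *Let $C=H$ and $\dim H\ge3$, and start at rest. Assume either (A1) with $\delta_n>0$ for infinitely many $n$, or (A2).*

(i) *For every nonempty open $\mathcal O\subset\mathcal M$ there are $0<L_1<L_2$ such that the number of upcrossings of $[L_1,L_2]$ by $\|x_n-p\|$ is unbounded over $T\in\mathcal O$. In particular, there is no uniform jump bound.*

(ii) *Let $\Phi:(0,1)\to(0,\infty)$ be any function. For generic $T\in\mathcal M$, there are arbitrarily small $\varepsilon$ with $N_\varepsilon>\Phi(\varepsilon)$. In particular, for generic $T$ the $q$-variation is infinite for every $q$.*

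*Proof.* Apply Lemma 2.4 with $\gamma$ small compared with $\rho$. Under (A1), choose $m$ with $\delta_m>0$. Put $W=\mathbb B(p_0,\rho/2)$. The record has the following property for $n=m$.

**(P)** For each $k<n$, either $D_k=Q_n$, or $W\cap Q_n$ is at positive distance from $H\setminus D_k$.

We continue the record, preserving (P), until $y_n\in\operatorname{int}Q_n$. All new points will be within $O(\gamma)$ of $p_0$, with a constant depending only on $\bar\delta$.

Under (A1), no continuation is needed. Indeed, (4.1) gives $h(y_{m-1})\ge c_{m-1}$. So $c_m>c_{m-1}$, and $y_m\in\operatorname{int}Q_m$ by (4.1) again. Steps 1 and 2 concern (A2).

**Step 1.** We reach $y_n\in Q_n$. Put $c=c_m$ and $f(t)=\min\{|t|+b,\,2c-t\}$. The mapping $v\mapsto v+(f(h(v))-h(v))e$ is nonexpansive, and its graph contains all the vertical pairs. Use it to answer as long as $h(y_n)<c$.

The resulting cuts have the form $\{h\ge c'\}$ with $c'\le c$. So $x_n$ does not move, and (P) persists. By (4.1), $h(y_{n+1})\ge\min\{h(y_n)+b,c\}$. Thus $h(y_n)\ge c$ after finitely many steps. During these steps, $|h(y_n)|=O(\gamma)$ and the component of $y_n$ orthogonal to $e$ does not grow.

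**Step 2.** We leave the boundary. Suppose that (P) holds and $y_n\in\partial Q_n$, and put $e'=x_n/\|x_n\|$. There is $a\in(0,\gamma)$ such that $(v,v+a'u)$ is compatible with the record whenever
$$v\in W\cap Q_n,\qquad 0<a'\le a,\qquad\|u\|=1,\qquad\|u-e'\|\le a.$$
This is clear for pairs of the second kind in (P). If $D_k=Q_n$, let $t\ge0$ and $t_k>0$ be the heights of $v$ and $z_k$ above $\partial Q_n$. Then, for small $a$,
$$\|v+a'u-z_k\|^2-\|v-y_k\|^2=-4t_kt+2a'(t-t_k)+O(a'a)<0.$$

Answer $z_n=y_n+au$, so that $D_n=\{v:\langle v-y_n,u\rangle\ge a/2\}$. If $u$ is close enough to $e'$, then $W\cap D_n$ contains $P_{D_n}0$ and is at positive distance from $H\setminus Q_n$. Hence $x_{n+1}=P_{D_n}0$ and $Q_{n+1}=D_n$, and (P) persists. The next query lies in $Q_n$, and its height above $\partial D_n$ is
$$\chi=\psi_n\langle w_n-y_n,u\rangle+(1/2-\psi_n)a.$$
By (4.1), $\chi>-a/2$ for $u$ near $e'$.

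Unless $w_n=y_n$ and $\psi_n=1/2$, we can choose such a $u$ with $\chi\ne0$. If $\chi>0$, we are done. If $\chi<0$, answer $z_{n+1}=y_{n+1}-2\chi u$. This pair is compatible with those of index below $n$, because $-2\chi<a$. It is compatible with the pair of index $n$, because both come from the reflection in $\partial D_n$. Then $Q_{n+2}=D_{n+1}=D_n$, and $y_{n+2}\in\operatorname{int}Q_{n+2}$ by (4.1).

In the exceptional case, choose $u$ not parallel to $y_n$. Then $y_{n+1}=y_n+au/2$ lies on $\partial Q_{n+1}$ and differs from $x_{n+1}\in\mathbb Ru$. By (4.1), $w_{n+1}$ either equals $x_{n+1}$ or is interior to $Q_{n+1}$. So $w_{n+1}\ne y_{n+1}$, and one repetition of this step succeeds.

**Step 3.** We conclude. We now have (P) and $y_n\in\operatorname{int}Q_n$. For small $\gamma$, Proposition 4.1 applies with $U=W\cap\operatorname{int}Q_n$. By Lemma 2.4(iii), the extension $T$ can be taken in $\mathcal O$. This proves (i).

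Given an integer $j\ge1$, choose $\varepsilon<\min\{L_2-L_1,1/j\}$ and then $N>\Phi(\varepsilon)$. By (S), $N_\varepsilon\ge N$ in a neighborhood of the resulting $T$. Since $\mathcal O$ was arbitrary, the mappings with $N_\varepsilon>\Phi(\varepsilon)$ for some $\varepsilon<1/j$ contain a dense open set. Intersecting these sets over $j$ proves the first assertion of (ii). For the second, take $\Phi(\varepsilon)=\exp(1/\varepsilon)$ and note that the $q$-variation is at least $\varepsilon^qN_\varepsilon$. □

**Remark 4.4.** (i) Condition (A2) allows $\delta_n\equiv0$. Removing the extrapolating step is therefore enough, by itself, to destroy the jump inequality.

(ii) The parameters used in the experiments of [19] are $\psi_n=1/2$ and constant $\delta_n\in\{0,0.1,\dots,0.9\}$. For $\dim H\geq3$, each of these choices falls under Theorems 3.1 and 3.2 or under Theorem 4.3.

## 5. An example from variational inequalities

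The initial values in [19] are arbitrary. In this section, we observe that when $y_0\ne x_0$, affine problems already produce unbounded oscillation of (H2).

**Example 5.1.** Let $C=H=\mathbb R^3$, assume (A2), and fix any initial values with $y_0\ne x_0$. Apply Proposition 4.1 with $m=0$ and $U=H$. All added pairs lie on the graph of $S$, so we may take $T=S=P_C(I-\theta G)$, with $G$ as in (4.2). The operator $G$ is affine, $\theta$-strongly monotone and $\sqrt{1+\theta^2}$-Lipschitz. The fixed point of $T$ is the solution of the variational inequality
$$\text{find }p\in C\text{ such that }\langle G(p),v-p\rangle\ge0\quad\text{for all }v\in C.$$

As $\theta\to0$, the distance $d$ stays bounded, while the error of (H2) has arbitrarily many upcrossings of one fixed interval $[L_1,L_2]$. On the same problems, the classical hybrid method has at most $244\,d^3/(L_2-L_1)^3$ upcrossings, and the shrinking algorithms have at most $d^2/(L_2-L_1)^2$.

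**Remark 5.2.** (i) Our lower bounds need three dimensions, so they do not apply to the planar Example 5.1 of [19]. They concern the number of oscillations, and do not say that inertia increases the number of iterations on a given problem.

(ii) We have not decided whether the $3$-variation of the classical hybrid method is always finite. We also leave open (H1) with inertial parameters below $-2$ or of both signs, and (H2) outside (A2).

## References

[1] J. Avigad and J. Rute, *Oscillation and the mean ergodic theorem for uniformly convex Banach spaces*, Ergodic Theory Dynam. Systems **35** (2015), 1009–1027.

[2] H. H. Bauschke and P. L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res. **26** (2001), 248–264.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

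[4] F. E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal. **24** (1967), 82–90.

[5] F. S. De Blasi and J. Myjak, *Sur la convergence des approximations successives pour les contractions non linéaires dans un espace de Banach*, C. R. Acad. Sci. Paris **283** (1976), 185–187.

[6] Q. L. Dong and Y. Y. Lu, *A new hybrid algorithm for a nonexpansive mapping*, Fixed Point Theory Appl. **2015** (2015), Article 37.

[7] Q. L. Dong, H. B. Yuan, Y. J. Cho and Th. M. Rassias, *Modified inertial Mann algorithm and inertial CQ-algorithm for nonexpansive mappings*, Optim. Lett. **12** (2018), 87–102.

[8] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[9] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[10] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

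[11] R. L. Jones, I. V. Ostrovskii and J. M. Rosenblatt, *Square functions in ergodic theory*, Ergodic Theory Dynam. Systems **16** (1996), 267–305.

[12] U. Kohlenbach and P. Safarik, *Fluctuations, effective learnability and metastability in analysis*, Ann. Pure Appl. Logic **165** (2014), 266–304.

[13] Yu. V. Malitsky and V. V. Semenov, *A hybrid method without extrapolation step for solving variational inequality problems*, J. Global Optim. **61** (2015), 193–202.

[14] G. Marino and H. K. Xu, *Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces*, J. Math. Anal. Appl. **329** (2007), 336–346.

[15] K. Nakajo and W. Takahashi, *Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups*, J. Math. Anal. Appl. **279** (2003), 372–379.

[16] C. H. J. Pang, *First order constrained optimization algorithms with feasibility updates*, arXiv:1506.08247 (2015).

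[17] P. Pinto, *On the finitary content of Dykstra's cyclic projections algorithm*, Z. Anal. Anwend. (2024), DOI 10.4171/ZAA/1768.

[18] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.

[19] B. Tan, S. Xu and S. Li, *Inertial hybrid and shrinking projection algorithms for solving variational inequality problems*, J. Nonlinear Convex Anal. **21** (2020), 2193–2206.

[20] F. A. Valentine, *A Lipschitz condition preserving extension for a vector function*, Amer. J. Math. **67** (1945), 83–93.
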